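\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathsf K}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dist}{\operatorname{dist}}

\title{Absence of Heating in Weakly Interacting Qubits\\ via Engineered Two-Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether single-qubit control of bounded strength and speed can hold off unknown many-body interactions forever. Prethermalization theory and eigenphase engineering give protection for a long but finite time. We remove the time limit for weak interactions. For every finite $r$ and every graph of bounded degree, including lattices of any dimension, we construct site-dependent single-qubit fields that are $C^r$ and quasi-periodic with two frequencies, whose ratio is a specially chosen Diophantine number. For every exponentially local interaction below a threshold that is independent of the number of qubits, the evolution stays within a small quasi-local unitary of the noninteracting evolution at all times. Hence the system never heats, entanglement growth obeys an area law, and information does not spread. The fields do not depend on the interaction. The interaction may itself oscillate at the two frequencies, provided it is small in $C^R$ for some $R=R(r)>r$. One frequency cannot give this guarantee. With ideal Pauli pulses at a constant step size, we also freeze all $k$-local Hamiltonians whose coefficients obey known bounds of small local $\ell_p$ norm, for any $p<1$ and without geometric assumptions, and we show that this fails at $p=1$. These are existence results, and the two-frequency threshold is extremely small.
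\end{abstract}

\tableofcontents

\section{Introduction}

Single-qubit control is the basic tool for protecting qubits from interactions that are unknown or unwanted. It underlies dynamical decoupling~\cite{VKL}, and Heisenberg-limited Hamiltonian learning uses it to keep a probe coherent while the rest of the system is held still~\cite{HTFS}. In large systems, longer protection has required faster or stronger control.

The eigenphase engineering of Shin and Tong~\cite{ST} makes this dependence very mild. Its single-qubit version applies rotations by Diophantine angles once per step $\tau$. For a $k$-local Hamiltonian of norm at most $\Lambda$, this keeps two product states stable for $\exp(\Omega(1/(k\Lambda\tau)))$ steps~\cite[Section~3.2]{ST}. The finite horizon is one reason why the step size must shrink as the precision improves. Prethermalization theory~\cite{ADHH,KMS,EHD}, which has also been applied to learning~\cite{SLMT}, gives similar horizons for extensive systems. Beyond the horizon, a driven interacting system is expected to absorb energy until every local state is maximally mixed~\cite{DR}. The main proposed exception is many-body localization, which is believed to be unstable in two or more dimensions~\cite{DH}. This leads to the following question:
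\begin{quote}
\emph{Can one fixed single-qubit drive, of bounded strength and speed, protect arbitrarily many qubits from every weak local interaction for all time?}
\end{quote}
We show that it can, in every dimension, and that two frequencies suffice.

\subsection{Problem setup}

We place $n$ qubits on the vertices of a finite connected graph. For a nonidentity Pauli string $Q$, let $|Q|$ be the least number of vertices in a connected set containing its support. On the complete graph this is the weight of $Q$. A \emph{field} is a real combination of weight-one Pauli strings. Unitaries are taken up to a phase, and Hamiltonians are traceless.

\medskip
\noindent\textbf{Control model.}
Let $\T^2=\mathbb R^2/\Z^2$ and $\omega=(1,\alpha)$. We call $\alpha$ \emph{Diophantine} if $\dist(q\alpha,\Z)\geq C^{-1}q^{-C}$ for some $C$ and all integers $q\geq1$. The controller chooses a field $b(\theta)$, $\theta\in\T^2$. The interaction is an unknown element of
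\begin{equation}\label{eq:class}
\mathcal H(\eta,R):=\Big\{H(\theta)=\sum_Qh_Q(\theta)Q:\ h_Q\text{ real},\ \norm{h_Q}_{C^R(\T^2)}\leq\eta^{|Q|}\Big\},\qquad 0<\eta<1.
\end{equation}
This class contains every static Hamiltonian whose terms have $|Q|\leq k$ and $|h_Q|\leq\eta^k$. The evolution is
\begin{equation}
i\partial_tU_H(t,\theta)=(b+H)(\theta+\omega t)\,U_H(t,\theta),\qquad U_H(0,\theta)=I.
\end{equation}
There are no measurements or ancillas, and $H$ is never switched off. The noninteracting evolution $U_0$ is a tensor product of single-qubit unitaries.

\medskip
\noindent\textbf{Metric.}
A unitary is \emph{$\gamma$-small} if it is the propagator of a Hamiltonian $\sum_SK_S(s)$, with each $K_S$ supported on a connected set $S$, such that
\begin{equation}\label{eq:small}
\max_j\sum_{S\ni j}e^{|S|}\int\norm{K_S(s)}\,ds\leq\gamma .
\end{equation}
Such a unitary is a local evolution of duration about $\gamma$. The parameter $\gamma$ adds under products. It is unchanged by inversion and by conjugation with single-qubit unitaries.

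\subsection{Main results}

\begin{theorem}[Absence of heating, informal]\label{thm:intro}
Fix a degree bound, a finite smoothness $r$, and a small $\gamma>0$. There are a Diophantine $\alpha$ and constants $R$ and $\eta>0$ such that every graph of that degree carries a field $b$, bounded in $C^r$, for which
\[
U_0(t,\theta)^\dagger U_H(t,\theta)\ \text{ is $\gamma$-small for all $t$, all $\theta$, and all }H\in\mathcal H(\eta,R).
\]
See Theorem~\ref{thm:main} for the formal statement.
\end{theorem}

In particular, if the system starts in a product state, every qubit keeps fidelity at least $1-\gamma$ with a pure state forever. Commutators decay exponentially with distance, uniformly in time, and entanglement growth obeys an area law (Corollary~\ref{cor:phys}). The class \eqref{eq:class} is a full ball of interactions, so no symmetry or integrability is involved. No periodic field gives the same guarantee against periodic perturbations (Proposition~\ref{prop:one}).

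Our second result concerns the fixed-step model of \cite{ST}, in which pulses are ideal and instantaneous. Here no geometry is needed.

\begin{theorem}[Freezing at a constant step size, informal]
Fix $k$ and $0<p<1$. Let $H$ be static and $k$-local, with known bounds $|h_Q|\leq J_Q$ such that $\sum_{Q\ni j}J_Q^p\leq J^p$ at every qubit $j$. If $\tau J$ is below a constant depending only on $k$ and $p$, one sequence of Pauli pulses keeps every single-qubit observable within $O(\tau J)$ of its noninteracting value forever. For $p=1$, no Pauli sequence achieves this uniformly in $n$. See Theorems~\ref{thm:pauli} and~\ref{thm:lower} for the formal statements.
\end{theorem}

This covers two-body interactions on $\Z^D$ that decay as any power larger than $D$.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.24\textwidth}>{\raggedright\arraybackslash}p{0.16\textwidth}>{\raggedright\arraybackslash}p{0.19\textwidth}>{\raggedright\arraybackslash}p{0.16\textwidth}@{}}
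\toprule
Reference & Control & Small quantity & What is protected & Duration\\
\midrule
\cite{ST} & Diophantine product kicks & global norm & two product states & exponential\\
\cite{ADHH,KMS} & any fast periodic drive & local strength & effective energy & about exponential\\
\cite{EHD} & fast smooth quasi-periodic drive & local strength & effective energy and symmetries & stretched exponential\\
\cite{SCHL} & concatenated ideal pulses & global norm & all states & unlimited\\
\midrule
Theorem~\ref{thm:pauli} & engineered ideal Pauli pulses & local $\ell_p$ norm, $p<1$ & all local observables & unlimited\\
Theorem~\ref{thm:main} & engineered two-frequency $C^r$ field & local strength, bounded degree & all local observables & unlimited\\
\bottomrule
\end{tabular}
\caption{Rigorous stability guarantees. Finite durations are measured in the inverse of the small quantity. A condition on the global norm becomes more restrictive as an extensive system grows.}
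\label{tab}
\end{table}

\subsection{Comparison with previous works}

Table~\ref{tab} summarizes the closest guarantees. The prethermalization theorems~\cite{ADHH,KMS,EHD} apply to general fast drives and hold for a finite time. The nested many-body pulse sequences of Agarwal and Martin~\cite{AM} also have a finite horizon. Our drive is engineered, and in exchange the guarantee never expires. For lattices of dimension two or more, we know of no earlier proof that a bounded drive avoids heating for all times and for a full ball of interactions, uniformly in the system size.

Rigorous work on many-body localization concerns static disordered chains. Imbrie's argument~\cite{Imbrie} uses an assumption on level statistics, and De Roeck et al.~\cite{DGHP} prove the absence of normal heat conduction. Long, Crowley and Chandran~\cite{LCC} argue that localization in chains survives two-frequency driving. Theorem~\ref{thm:intro} does not contradict the avalanche argument~\cite{DH}, which starts from rare regions of a random potential. Our fields are chosen so that no region is exceptional.

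Concatenated decoupling~\cite{KL} converges at a fixed pulse interval when the whole system is controlled and each step is close to the identity in operator norm~\cite{SCHL}. Our Pauli sequence is of the Walsh type~\cite{HKVB}. What is new is the choice of pulses and an analysis that is uniform in $n$. Kim and Marvian~\cite{KM} use locality to reduce pulse counts in the weak-coupling regime. Lemma~\ref{lem:refocus} builds on the cancellation of pulse errors in Eulerian decoupling~\cite{VK} and in self-correcting sequences of fixed dimension~\cite{BG,Chen}.

\subsection{Overview of the techniques}

A Pauli echo cancels the terms that anticommute with the pulse and doubles the others. If half of the terms survive, the $\ell_1$ norm is unchanged, so the usual local norms see no progress. However, the sum of $p$-th powers is multiplied by $2^{p-1}$, which is less than one for $p<1$. This use of fractional powers is inspired by the method of Aizenman and Molchanov~\cite{AMo}. A maximum-cut argument gives one pulse that removes half of the weight at every site simultaneously (Lemma~\ref{lem:cut}). A cluster expansion controls the nonlinear terms in the same fractional norm (Lemma~\ref{lem:conj}). These two facts prove Theorem~\ref{thm:pauli}.

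For Theorem~\ref{thm:main} we build the field in stages, using one near-resonance of $\omega$ per stage, in the spirit of Anosov and Katok~\cite{AK} and Eliasson~\cite{Eliasson}. After each stage there is a quasi-periodic frame in which only a tiny Hamiltonian remains. The next resonance supplies a slow clock, which we use to play a sequence of weak, long pulses against this remainder.

Two obstacles arise. First, the frame depends on the unknown interaction, and it turns our single-qubit pulses into unknown many-body operators. We therefore concentrate the new field near the point of the torus where the frame is the identity, and correct the remaining pulse errors with Lemma~\ref{lem:refocus}. Second, that lemma needs a pulse to have the same error each time it is used, although the phase $\theta$ changes. We prove this, up to a negligible error, by writing each pulse as a scattering operator (Lemma~\ref{lem:slow}).

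\section{Preliminaries and notation}

\subsection{Fractional norms}

Fix $0<p<1$. We write $Q\ni j$ if $j$ lies in the support of $Q$, and $\Ad_UA=UAU^\dagger$. A \emph{majorant} is a nonnegative vector $\mu=(\mu_Q)_{Q\neq I}$. For $\kappa\geq0$, define
\begin{equation}
\norm{\mu}_\kappa:=\max_j\Big(\sum_{Q\ni j}\mu_Q^p\,e^{\kappa|Q|}\Big)^{1/p}.
\end{equation}
We call this a norm, although it satisfies only the first of the following two inequalities in place of the triangle inequality:
\begin{equation}\label{eq:basic}
\norm{\mu+\nu}_\kappa^p\leq\norm\mu_\kappa^p+\norm\nu_\kappa^p,
\qquad
\sum_{Q\ni j}\mu_Qe^{\kappa|Q|/p}\leq\norm\mu_\kappa .
\end{equation}
For a \emph{family} of operators $A=\sum_QA_QQ$, we let $\norm A_\kappa$ be the norm of the majorant $\mu_Q=\sup|A_Q|$. The supremum over the family is taken coefficient by coefficient. Consequently, sums of $h$ members, each conjugated by any Pauli string, form a family of norm at most $h\norm A_\kappa$.

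When the coefficients depend on real parameters, we track $R$ derivatives by
\begin{equation}\label{eq:jet}
|\psi|_\lambda:=\sum_{|\beta|\leq R}\frac{|\partial^\beta\psi|}{\beta!\,\lambda^{|\beta|}},
\end{equation}
evaluated at one parameter value. This quantity decreases with the \emph{scale} $\lambda$, and $|\psi\psi'|_\lambda\leq|\psi|_\lambda|\psi'|_\lambda$ by the Leibniz rule. We write $\norm A_{\kappa,\lambda}$ for the norm of the majorant $\sup|A_Q|_\lambda$.

A unitary is \emph{$\mu$-generated} if it is the propagator of some $K(t)$ over a fixed interval, with $\int|K_Q(t)|\,dt\leq\mu_Q$ for all $Q$. It is $\mu$-generated \emph{at scale $\lambda$} if this holds with $|K_Q(t)|_\lambda$ at every parameter value. Majorants add under products, and they are preserved by inversion and Pauli conjugation. On a graph of maximum degree $\Delta$,
\begin{equation}\label{eq:convert}
\text{if }e^{\kappa/p}\geq2e\Delta,\text{ then every $\mu$-generated unitary is $2\norm\mu_\kappa$-small.}
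\end{equation}
To see this, assign each $Q$ to a smallest connected set containing its support. If that set contains $j$, then $\dist(j,j')<|Q|$ for every $j'$ in the support. The sum in \eqref{eq:small} is therefore at most $\sum_{j'}(2\Delta)^{-\dist(j,j')}\sum_{Q\ni j'}\mu_Q(2e\Delta)^{|Q|}\leq2\norm\mu_\kappa$.

\subsection{Conjugation by a weak evolution}

\begin{lemma}[Fractional cluster bound]\label{lem:conj}
Let $0<\delta\leq\kappa\leq1$ and $\norm\mu_\kappa^p\leq\delta/8$. There is a nonnegative matrix $\Gamma_\mu$, depending only on $\mu$, such that every $\mu$-generated $U$ satisfies $|(\Ad_UQ-Q)_{Q'}|\leq\Gamma_\mu(Q',Q)$, and every majorant $\nu$ satisfies
\begin{equation}\label{eq:conj}
\norm{\Gamma_\mu\nu}_{\kappa-\delta}^p\leq\frac{12}{\delta}\norm\mu_\kappa^p\norm\nu_\kappa^p .
\end{equation}
If $U$ is $\mu$-generated at scale $\lambda$, the first bound holds with $|\cdot|_\lambda$.
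\end{lemma}
\begin{proof}
See Appendix~\ref{app:conj}.
\end{proof}

A \emph{path} is a continuously differentiable family of unitaries $G(s)$, $0\leq s\leq1$. Its \emph{velocity} is $\K(G):=i(\partial_sG)G^\dagger$, and
\begin{equation}\label{eq:velocity}
\K(GG')=\K(G)+\Ad_G\K(G'),\qquad \K(G^\dagger)=-\Ad_{G^\dagger}\K(G).
\end{equation}
Norms of velocities always include the supremum over $s$. If $G(s)$ is the propagator of $sK(t)$ and $\int|K_Q|\,dt\leq\mu_Q$, then Duhamel's formula and Lemma~\ref{lem:conj} show that
\begin{equation}\label{eq:duhamel}
\K(G)=\int\Ad_{G_{>t}}K(t)\,dt\quad\text{has majorant}\quad\mu+\Gamma_\mu\mu .
\end{equation}
Here $G_{>t}$ is the propagator from time $t$ to the end. The same holds at scale $\lambda$.

\begin{lemma}[Products and conjugates of paths]\label{lem:paths}
Let $N,N_l$ range over a family of paths starting at $I$, and let $G,G_l$ range over a family of paths starting at Pauli strings. Suppose $\norm{\K(N)}_\kappa\leq x$ and $\norm{\K(G)}_\kappa\leq y$, with $3\delta\leq\kappa\leq1$. There are constants $c_p,C_p>0$ such that, if $hx,hy\leq c_p\delta^{1/p}$, then
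\begin{align}
\big\|\K(N_1\cdots N_h)-\textstyle\sum_l\K(N_l)\big\|_{\kappa-3\delta}&\leq C_p\delta^{-1/p}(hx)^2,\label{eq:p1}\\
\norm{\K(G_1\cdots G_h)}_{\kappa-3\delta}&\leq C_phy,\label{eq:p2}\\
\big\|\K(GNG^\dagger)-\Ad_{G(0)}\K(N)\big\|_{\kappa-3\delta}&\leq C_p\delta^{-1/p}xy.\label{eq:p3}
\end{align}
The families on the left may include all shorter products.
\end{lemma}
\begin{proof}
Let $\mu$ be the majorant of $\K(N)$. By \eqref{eq:velocity}, the operator in \eqref{eq:p1} is $\sum_l(\Ad_{N_1\cdots N_{l-1}}-1)\K(N_l)$. It has majorant $h\Gamma_{h\mu}\mu$, so \eqref{eq:conj} applies. Moving the Pauli strings $G_l(0)$ to the right reduces \eqref{eq:p2} to \eqref{eq:p1}. For \eqref{eq:p3}, apply Lemma~\ref{lem:conj} to each conjugation in
\[
\K(GNG^\dagger)=\Ad_G\K(N)-\Ad_G(\Ad_N-1)\Ad_{G^\dagger}\K(G).\qedhere
\]
\end{proof}

\subsection{Choosing the pulses}

\begin{lemma}[Halving at every site]\label{lem:cut}
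For every $\mu$, $\kappa$ and $d\geq1$ there are Pauli strings $P_1,\ldots,P_d$ such that the restriction $\mu'$ of $\mu$ to the strings commuting with all of them satisfies $\norm{\mu'}_\kappa^p\leq2^{-d}\norm\mu_\kappa^p$.
\end{lemma}
\begin{proof}
It suffices to treat $d=1$ and iterate. Give $Q$ the weight $\mu_Q^pe^{\kappa|Q|}$, and choose $P$ to minimize the total weight of the strings commuting with it. Replace the $j$-th factor of $P$ by a uniformly random element of $\{I,X,Y,Z\}$. Each $Q\ni j$ then commutes with probability $1/2$, and no other string is affected. By minimality, at most half of the weight at $j$ commuted with $P$.
\end{proof}

\section{Freezing with Pauli pulses at a constant step size}

In this section the graph is complete. For Pauli strings $\Pi_0,\Pi_1,\ldots$, let
\[
V_N:=(\Pi_{N-1}e^{-i\tau H}\Pi_{N-1})\cdots(\Pi_0e^{-i\tau H}\Pi_0).
\]
This is the evolution with one layer of single-qubit Pauli pulses per step, with the known product of the pulses removed.

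\subsection{Upper bound}

\begin{theorem}\label{thm:pauli}
Fix $k$ and $0<p<1$. There are constants $c,C>0$ with the following property. Let $J_Q\geq0$ vanish on strings of weight larger than $k$, let $J^p=\max_j\sum_{Q\ni j}J_Q^p$, and suppose $\tau J\leq c$. Then there is a sequence $(\Pi_t)$ such that, for every static $H$ with $|h_Q|\leq J_Q$, every $N$, and every single-qubit $O$ with $\norm O\leq1$,
\[
\norm{V_N^\dagger OV_N-O}\leq C\tau J .
\]
If $N$ is a power of two, the bound improves to $C\tau J\,N^{1-1/p}$.
\end{theorem}
\begin{proof}
Set $q=2^{p-1}$ and $\delta_\ell=(1-\sqrt q)q^{\ell/2}$. Put $\kappa_0=1$ and $\kappa_{\ell+1}=\kappa_\ell-\delta_\ell>0$. Define paths by $G_0(s)=e^{-is\tau H}$ and $G_{\ell+1}=(P_\ell G_\ell P_\ell)G_\ell$. Here $P_\ell$ is given by Lemma~\ref{lem:cut} for the majorant of $\K(G_\ell)$, taken over all allowed $H$. By \eqref{eq:velocity},
\[
\K(G_{\ell+1})=(1+\Ad_{P_\ell})\K(G_\ell)+(\Ad_{P_\ell G_\ell P_\ell}-1)\K(G_\ell).
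\]
Let $x_\ell=\norm{\K(G_\ell)}_{\kappa_\ell}^p$, so that $x_0\leq e^k(\tau J)^p$. As long as $x_\ell\leq\delta_\ell/8$, Lemmas~\ref{lem:conj} and~\ref{lem:cut} give
\[
x_{\ell+1}\leq qx_\ell+12x_\ell^2/\delta_\ell\leq qx_\ell\,e^{24x_\ell/\delta_\ell}.
\]
Choose $c$ so that $x_0\leq(1-\sqrt q)^2/70$. Then $x_\ell\leq2x_0q^\ell\leq\delta_\ell/8$ by induction, because the exponents sum to at most $48x_0/(1-\sqrt q)^2<\log2$.

Let $\Pi_t=\prod_\ell P_\ell^{t_\ell}$, where the $t_\ell$ are the binary digits of $t$. Then $V_{2^\ell}=G_\ell(1)$, and every $V_N$ is a product of Pauli conjugates of distinct $G_\ell(1)$. By \eqref{eq:basic}, such a factor changes $O$ by at most $2x_\ell^{1/p}\leq2(2e^k)^{1/p}\tau J\,2^{-\ell(1/p-1)}$. Summing over $\ell$ proves the theorem.
\end{proof}

\subsection{Lower bound}

The restriction $p<1$ is necessary. The proof is a variant of Olevskii's theorem that bounded orthonormal systems have unbounded Lebesgue constants~\cite{Olevskii}.

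\begin{theorem}\label{thm:lower}
Let $\tau,J>0$, $A=1+2/(\tau J)$, $T=\lfloor e^{64A^2}\rfloor+1$, and $n\geq2T$. For every Pauli sequence $(\Pi_t)$ there are $0<h\leq J/n$, $N<2T$, and a qubit $j$ such that $H=h\sum_{l<l'}Z_lZ_{l'}$ gives $\|V_N^\dagger X_jV_N-X_j\|=2$.
\end{theorem}
\begin{proof}
Write $\Pi_tZ_j\Pi_t=s_j(t)Z_j$ and $S_N(j,l)=\sum_{t<N}s_j(t)s_l(t)$. Let $j,l$ be independent and uniform, and suppose that $\E|S_N|\leq A$ for all $N<2T$. For $N<T$ and $1\leq u\leq T$, put $D=S_{N+u}-S_N$. Then $|D|\leq u$, $\E|D|\leq2A$, and
\[
\E D^2=\sum_{N\leq t,t'<N+u}\big(\E_js_j(t)s_j(t')\big)^2\geq u.
\]
It follows that $\Pr[|D|>u/(4A)]\geq1/(2u)$. On this event, $|S_N|$ or $|S_{N+u}|$ exceeds $u/(8A)$. Averaging shows that $\Pr[8A|S_N|>u]\geq1/(8u)$ when $N$ is uniform in $\{0,\ldots,2T-1\}$. Summing over $u$ gives $8A^2\geq\frac18\log T$, a contradiction.

Hence some $N<2T$ and $j$ satisfy $n^{-1}\sum_{l\neq j}|S_N(j,l)|>A-1$. Choose $h\leq J/n$ so that $\tau h\sum_{l\neq j}|S_N(j,l)|=\pi/2$. When each $Z_l$ with $l\neq j$ has the sign of $S_N(j,l)$, the unitary $V_N$ acts on qubit $j$ as $e^{-i\pi Z/2}$, which negates $X_j$.
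\end{proof}

\section{Absence of heating under two-frequency control}

\begin{theorem}\label{thm:main}
Fix integers $\Delta\geq2$ and $r\geq1$, and let $0<\gamma\leq1/4$. Put $a=100(r+2)$ and $R=7a^2$. Every open subinterval of $(0,1)$ contains a Diophantine $\alpha$ for which there is $\eta>0$ with the following property. On every finite connected graph of maximum degree at most $\Delta$, there is a field $b(\theta)$ whose coefficients have $C^r$ norm at most one, such that $U_0(t,\theta)^\dagger U_H(t,\theta)$ is $\gamma$-small for all $H\in\mathcal H(\eta,R)$, $\theta\in\T^2$, and $t\in\mathbb R$.
\end{theorem}

Fix $p\leq1/(10R)$ such that $e^{1/(4p)}\geq2e\Delta$. The stages of the construction have scales $\lambda_{\ell+1}=\lambda_\ell^{6a}$, where $\lambda_0$ is a sufficiently large integer. Within one stage we write $\lambda=\lambda_\ell$ and $\delta=(\log\lambda)^{-1/2}$. Constants $C$ and factors $\lambda^{o(1)}$ depend only on $\Delta$ and $r$. In particular, $\delta^{-1/p}=\lambda^{o(1)}$. Thus Lemmas~\ref{lem:conj} and~\ref{lem:paths} apply whenever the relevant norms are bounded by a fixed negative power of $\lambda$.

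\subsection{The frequency and the inductive step}

We need a frequency with one strong resonance at each scale and no others. For $z\in\Z^2$, let $|z|$ be the maximum norm.

\begin{lemma}\label{lem:freq}
For large $\lambda_0$, the given interval contains a Diophantine $\alpha$ such that, for every $\lambda=\lambda_\ell$,
\begin{equation}\label{eq:dio}
|z\cdot\omega|\geq\frac1{4x}\qquad\text{whenever }0<|z|\leq x\text{ and }\lambda\leq x\leq\lambda^{60}.
\end{equation}
Moreover, some $m\in\Z^2$ has $|m|\leq2\lambda^{60}$ and $T:=1/(m\cdot\omega)\in[\lambda^a,4\lambda^a]$.
\end{lemma}
\begin{proof}
The continued-fraction denominators $q_l$ of $\alpha$ satisfy $1/(2q_{l+1})<\dist(q_l\alpha,\Z)<1/q_{l+1}$, and $q_l$ minimizes $\dist(q\alpha,\Z)$ over $0<q<q_{l+1}$. Fix finitely many partial quotients that place $\alpha$ in the interval, and take $\lambda_0$ larger than their denominators. Let all later partial quotients equal one, with one exception for each $\ell$. At the first $l$ with $q_l>\lambda_\ell^{60}$, choose the next quotient so that $q_{l+1}\in[\lambda_\ell^a,2\lambda_\ell^a]$. The $l$-th convergent, with a suitable sign, gives $m$.

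Since $2\lambda_{\ell-1}^a\leq\lambda_\ell$, every interval $(x,2x]$ with $\lambda_\ell\leq x\leq\lambda_\ell^{60}$ contains a denominator. This gives \eqref{eq:dio}. Finally, $q_{l+1}\leq2q_l^{a/60}$ for all large $l$, so $\alpha$ is Diophantine.
\end{proof}

Let $b$ be a smooth field that does not depend on $H$. A \emph{frame} is a $C^R$ unitary-valued function $W$ on $\T^2$ with $W(0)=I$. It may depend on $H$, and it is used only in the analysis. The unitary $W(\theta+\omega t)^\dagger U_H(t,\theta)W(\theta)$ is the propagator of the \emph{residual}
\[
E:=W^\dagger(b+H)W-iW^\dagger(\omega\cdot\nabla W).
\]
Adding a field $f$ to $b$ adds $W^\dagger fW$ to $E$. We call $(b,W)$ \emph{$(\lambda,\kappa)$-admissible} if
\begin{equation}\label{eq:adm}
\norm E_{\kappa,\lambda}\leq\lambda^{-a-2},\qquad\norm{W^\dagger\xi W}_{\kappa,\lambda}\leq\lambda^{1/4}.
\end{equation}
These families range over all $\theta$, all $H\in\mathcal H(\eta,R)$, and all constant fields $\xi$ with coefficients in $[-1,1]$. All families below also range over $H$.

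\begin{proposition}[Inductive step]\label{prop:step}
Let $(b,W)$ be $(\lambda_\ell,\kappa)$-admissible, with $1/2\leq\kappa\leq1$. Then there is a $(\lambda_{\ell+1},\kappa-C\delta)$-admissible pair $(b+f,W\Xi)$ with the following properties.
\begin{enumerate}
\item The coefficients of $f$ have $C^r$ norm at most $1/\lambda_\ell$.
\item For each $\theta$ we have $\Xi(\theta)=gV$, where $g$ is a product of single-qubit unitaries that does not depend on $H$, and $V$ is $(2/\lambda_\ell)$-small.
\end{enumerate}
\end{proposition}

The next three subsections prove this proposition.

\subsection{Refocusing with imperfect pulses}

We first treat pulses whose errors are unknown but identical in every use.

\begin{lemma}\label{lem:refocus}
Let $1/3\leq\kappa\leq1$ and $\norm\mu_\kappa\leq1/\lambda$. There are Pauli strings $P_0,\ldots,P_{L-1}$, with $1\leq L\leq\lambda^{1/2}$ and product $I$, such that
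\[
\norm{\K(G_{P_{L-1}}\cdots G_{P_0})}_{\kappa-C\delta}\leq\lambda^{-R}.
\]
The family ranges over all assignments of a path $G_P$ to each Pauli string $P$ such that $G_P(0)=P$ and $\K(G_P)$ has majorant $\mu$.
\end{lemma}
\begin{proof}
For every $P$ we maintain a word $N_P=G_P\widehat G_P$ in the given paths, with $N_P(0)=I$. Let $x$ bound the norm of the family $\K(N_P)$. Initially $\widehat G_P=G_P$, and $x\leq C/\lambda$ by \eqref{eq:p2}.

Choose $d$ with $\lambda^p\leq2^d<2\lambda^p$, and apply Lemma~\ref{lem:cut} to the majorant of $\K(N_P)$. Let $\mathcal A$ be the list of products over the $2^d-1$ nonempty subsets of the resulting strings. Define
\[
N_P':=N_P\prod_{A\in\mathcal A}\Big[G_A\Big(N_P\prod_{A'\in\mathcal A}N_{A'}\Big)\widehat G_A\Big].
\]
This word again has $G_P$ as its leftmost letter, and the maximal length grows by at most a factor $4^d$. Since $\widehat G_A=G_A^\dagger N_A$, it is a product of $4^d$ factors of the form $N_{P'}$ or $G_AN_{P'}G_A^\dagger$. By \eqref{eq:p3} and \eqref{eq:p1}, its velocity equals
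\[
\Big(1+\sum_{A\in\mathcal A}\Ad_A\Big)\Big(\K(N_P)+\sum_{A'\in\mathcal A}\K(N_{A'})\Big)
\]
up to an error of norm $\lambda^{o(1)}16^dx/\lambda$, after $\kappa$ is reduced by $C\delta$. The first bracket annihilates every string that anticommutes with some $A$. The displayed operator therefore has norm at most $4^d2^{-d/p}x\leq4^dx/\lambda$.

Thus one round replaces $x$ by at most $\lambda^{-1/2}x$. After $2R$ rounds we have $x\leq\lambda^{-R}$, and the length is at most $2(2\lambda^p)^{4R}\leq\lambda^{1/2}$. Any one of the final words proves the lemma.
\end{proof}

\subsection{Slow pulses}

\paragraph{Pulse shape.}
A partial rotation of all qubits would spread a string over exponentially many others. We avoid this by rotating only well-separated qubits at any one time. Put $\rho=\lceil4/\delta\rceil$. Greedily color the vertices with $v\leq\Delta^{\rho+1}=\lambda^{o(1)}$ colors, so that vertices of the same color are more than $\rho$ apart. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For a Pauli string $P$ with nonidentity factors $P^{(j)}$, define
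\[
g_P(u):=\prod_{l=1}^v\exp\Big[-\frac{i\pi}2\,\chi\big(2v(u-\tfrac14)-l+1\big)\sum_{j\text{ of color }l}P^{(j)}\Big],\qquad\xi_P:=ig_P'g_P^\dagger .
\]
Then $g_P$ goes from $I$ to $P$, and the field $\xi_P$ is supported in $[1/4,3/4]$.

At each $u$, the unitary $g_P(u)$ is a Pauli string outside one color. A string $Q$ has $h\leq1+2|Q|/\rho$ sites of that color. Indeed, if $h\geq2$, the balls of radius $\lfloor\rho/2\rfloor$ around these sites are disjoint, and each contains more than $\rho/2$ vertices of any connected set containing the support. Conjugation maps $Q$ into the span of $3^h$ strings with the same support. The coefficients are products of at most $h$ sines and cosines of the rotation angle. At the scales used below, each such factor has size at most $2$ in the sense of \eqref{eq:jet}. Since $6^h\leq6e^{\delta|Q|}$, summing over colors shows that, uniformly in $P$ and $u$,
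\begin{equation}\label{eq:sparse}
\text{conjugation by $g_P(u)^{\pm1}$ turns a majorant $\nu$ into $\nu'$, with }\norm{\nu'}_{\kappa-\delta}\leq(6v)^{1/p}\norm\nu_\kappa .
\end{equation}

\paragraph{Timing.}
Let $\phi\geq0$ be the product of two Fej\'er kernels of order $\lambda^6$,
\[
\phi(\theta)=\prod_{l=1,2}\frac{\sin^2(\pi\lambda^6\theta_l)}{\lambda^6\sin^2(\pi\theta_l)} .
\]
It has mean one, degree less than $\lambda^6$, and Fourier coefficients in $[0,1]$. Let $\Phi$ be the mean-zero solution of $\omega\cdot\nabla\Phi=\phi-1$. By \eqref{eq:dio},
\begin{equation}\label{eq:phi}
|\phi|_{\lambda^6}\leq C\lambda^{12},\qquad|\Phi|_{\lambda^6}\leq C\lambda^{18}.
\end{equation}
A pulse lasts for time $M=T/L$. The length $L$ is not yet known, so all families in this subsection range over $1\leq L\leq\lambda^{1/2}$.

Let $|\theta|$ be the distance from $\theta$ to $0$. The trigonometric polynomial $\phi\cdot(\sin^2\pi\theta_1+\sin^2\pi\theta_2)$ dominates $\phi|\theta|^2$ and has mean $\lambda^{-6}$. By \eqref{eq:dio}, its nonconstant modes, and those of $\phi$, contribute at most $C\lambda^{18}$ to any time integral along an orbit. Writing $\vartheta=\theta+\omega t$, the Cauchy--Schwarz inequality gives
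\begin{equation}\label{eq:avg}
\frac1M\int_{-M}^{2M}\phi(\vartheta)\,|\vartheta|\,dt\leq C\lambda^{-3}.
\end{equation}

\paragraph{Scattering operators.}
Put $u=y+t/M$, where $y$ is an auxiliary shift. We implement $P$ by the field
\begin{equation}\label{eq:fP}
f_P(\vartheta,u):=M^{-1}\phi(\vartheta)\,\xi_P\big(u+\Phi(\vartheta)/M\big).
\end{equation}
The argument of $\xi_P$ has time derivative $\phi/M$. Hence $f_P$ alone generates exactly $g:=g_P(u+\Phi/M)$. By \eqref{eq:phi}, $f_P$ vanishes unless $0<u<1$. Let $U_P(\theta)$ be the propagator of $E+W^\dagger f_PW$ over $[0,M]$, at $y=0$. This is the actual pulse, seen in the frame $W$.

For the analysis, we switch $E$ on and off with the envelopes $e_l(u)=\chi(u+1)-\chi(u-l)$, $l=0,1$. For $0\leq s\leq1$, let $S_P(\theta,y)$ and $S_*(\theta,y)$ be the propagators over $t\in\mathbb R$ of
\[
f_P+s\big(e_1E+W^\dagger f_PW-f_P\big)\qquad\text{and}\qquad s\,e_0E,
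\]
respectively. Define the path
\[
G_P(\theta,y):=S_*(\theta+M\omega,y)^\dagger S_P(\theta,y),\qquad G_P(\theta):=G_P(\theta,0).
\]
It starts at $P$. Now set $y=0$ and $s=1$. The parts of $S_P(\theta,0)$ and $S_*(\theta,0)$ with $t\leq0$ are the same unitary, which we call $\Omega(\theta)$. The part of $S_P(\theta,0)$ with $t\geq M$ equals the part of $S_*(\theta+M\omega,0)$ with $t\geq0$. Therefore
\begin{equation}\label{eq:gauge}
G_P(\theta)\big|_{s=1}=\Omega(\theta+M\omega)^\dagger\,U_P(\theta)\,\Omega(\theta).
\end{equation}

\begin{lemma}[Slow pulses are accurate and repeatable]\label{lem:slow}
The family $\K(G_P(\theta))$ has a majorant $\mu$ with $\norm\mu_{\kappa-C\delta}\leq1/\lambda$. The difference between $\K(G_P(\theta))$ and its average over $\theta$ has majorant $\lambda^{-R-1}\mu$.
\end{lemma}
\begin{proof}
In the interaction picture, $S_P$ is $P$ times the propagator of $sB_P$, and $S_*$ is the propagator of $sB_*$, where
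\[
B_P(\vartheta,u):=g^\dagger\big(e_1E+W^\dagger f_PW-f_P\big)g,\qquad B_*(\vartheta,u):=e_0E.
\]
We claim that there is one majorant $\nu$, with $\norm\nu_{\kappa-\delta}\leq\lambda^{1/3}$, such that all these operators $B$ satisfy
\begin{equation}\label{eq:B}
|B_Q|\leq\frac{\nu_Q}M\big(\lambda^{-2}+\lambda\,\phi(\vartheta)|\vartheta|\big),\qquad|B_Q|_{\lambda^6}\leq\frac{\nu_Q}M\,\lambda^{12}.
\end{equation}
Here $B_Q$ denotes a Pauli coefficient. By \eqref{eq:adm}, $ME$ has norm at most $4\lambda^{-2}$. Locally in $u$, the field $\xi_P$ is a constant field with coefficients in $[-1,1]$, multiplied by a scalar of size $O(v)$. For a constant field $\xi$, the operator $W^\dagger\xi W-\xi$ vanishes at $\vartheta=0$, so the mean value theorem and \eqref{eq:adm} give the factor $\lambda|\vartheta|$. Derivatives of $\phi$ and of the rotation angle are bounded using \eqref{eq:phi}. Finally we apply \eqref{eq:sparse}. The resulting norm is $\lambda^{1/4+o(1)}$, which proves the claim.

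Now take derivatives in $(\theta,y)$ at $y=0$. By \eqref{eq:avg} and \eqref{eq:B},
\begin{equation}\label{eq:intB}
\int|B_Q|_{\lambda^{30}}\,dt\leq C\nu_Q\big(\lambda^{-2}+\lambda^{12}\lambda^{-24}\big)\leq C\lambda^{-2}\nu_Q .
\end{equation}
The path $G_P$ is $P$ times the propagator of $sB_P$ followed by the time reverse of $-s\Ad_PB_*$. By \eqref{eq:duhamel}, its velocity has a majorant $\mu$ at scale $\lambda^{30}$, of norm at most $C\lambda^{-5/3}\leq1/\lambda$.

Let $\psi(\theta,y)$ be the coefficient of $Q$ in this velocity. Replacing $(\theta,y)$ by $(\theta+\omega t_0,y+t_0/M)$ only translates the generators in time, so it leaves $\psi$ unchanged. Thus $M\omega\cdot\nabla_\theta\psi=-\partial_y\psi$. At $y=0$, the $R$-th derivatives of $\psi$ along $M\omega$ and along each coordinate of $\theta$ are therefore at most $R!\lambda^{30R}\mu_Q$. For $z\neq0$, the Fourier coefficients satisfy
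\[
|\widehat\psi(z)|\leq R!\,\mu_Q\Big(\frac{\lambda^{30}}{\max\{|z|,M|z\cdot\omega|\}}\Big)^R\leq R!\,\mu_Q\Big(\frac{\lambda^{30}}{\max\{|z|,\lambda^{60}\}}\Big)^R .
\]
The second inequality uses \eqref{eq:dio} and $M\geq4\lambda^{120}$. The sum over $z\neq0$ is at most $C\lambda^{120-30R}\mu_Q\leq\lambda^{-R-1}\mu_Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\paragraph{The new field.}
Apply Lemma~\ref{lem:refocus} to the majorant $\mu$ of Lemma~\ref{lem:slow}. This fixes $L$ and $P_0,\ldots,P_{L-1}$, independently of $H$. Let $\xi$ be the $L$-periodic field with $\xi(l+u)=\xi_{P_l}(u)$ for $0\leq u\leq1$, and set
\[
f(\theta):=M^{-1}\phi(\theta)\,\xi\big(L\,m\cdot\theta+\Phi(\theta)/M\big).
\]
This is a smooth function on $\T^2$. Its coefficients have $C^r$ norm at most
\[
CM^{-1}\lambda^{12}v\,(vL\lambda^{60})^r\leq\lambda^{13+61r-a}\leq1/\lambda .
\]

\paragraph{One cycle.}
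Let $U(t,\theta)$ be the propagator of $E+W^\dagger fW$, and let $\mathcal C=\{\theta:m\cdot\theta\in\Z\}$. An orbit starting on $\mathcal C$ first returns to it at time $T$, and along it $Lm\cdot\vartheta=t/M$ modulo $L$. It therefore experiences exactly the pulses \eqref{eq:fP} for $P_0,\ldots,P_{L-1}$. Consider the path
\[
F_s(\theta):=G_{P_{L-1}}\big(\theta+(L-1)M\omega\big)\cdots G_{P_1}(\theta+M\omega)\,G_{P_0}(\theta).
\]
We have $F_0=I$. For $\theta\in\mathcal C$, \eqref{eq:gauge} telescopes to
\begin{equation}\label{eq:mono}
F_1(\theta)=\Omega(\theta+T\omega)^\dagger\,U(T,\theta)\,\Omega(\theta).
\end{equation}

Let $\overline G_P$ be the path from $P$ whose velocity is the average of $\K(G_P(\theta))$ over $\theta$. By Lemma~\ref{lem:refocus}, the velocity of $\overline F=\overline G_{P_{L-1}}\cdots\overline G_{P_0}$ has norm at most $\lambda^{-R}$. The path $N=\overline G_P^\dagger G_P(\theta)$ starts at $I$ and has velocity $\Ad_{\overline G_P^\dagger}(\K(G_P(\theta))-\K(\overline G_P))$. By Lemma~\ref{lem:slow}, this has norm at most $C\lambda^{-R-2}$. Moving all factors $N$ to the left writes $F$ as a product of $L$ conjugates of such paths, multiplied by $\overline F$. The conjugating paths are partial products of $\overline F$, whose velocities have norm at most $CL/\lambda$. Lemma~\ref{lem:paths} now gives
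\begin{equation}\label{eq:Fsmall}
\norm{\K(F)}_{\kappa-C\delta}\leq C\lambda^{-R}.
\end{equation}

\paragraph{The new frame.}
Every point of $\T^2$ has a unique representation $\theta+\omega t$ with $\theta\in\mathcal C$ and $0\leq t<T$. Define
\[
\Xi(\theta+\omega t):=U(t,\theta)\,\Omega(\theta)\,F_{\chi(t/T)}(\theta)^\dagger\,\Omega(0)^\dagger .
\]
Then $\Xi(0)=I$. By \eqref{eq:mono}, we have $\Xi(\theta+\omega t)=U(t,\theta)\Omega(\theta)\Omega(0)^\dagger$ for $\theta\in\mathcal C$ and all $|t|<T/4$, including negative $t$. Hence $\Xi$ is $C^R$ across $\mathcal C$. In the frame $W\Xi$, the propagator starting from $\theta\in\mathcal C$ is $\Ad_{\Omega(0)}F_{\chi(t/T)}(\theta)$ for $0\leq t\leq T$. The new residual is thus
\begin{equation}\label{eq:Enew}
E'(\theta+\omega t)=T^{-1}\chi'(t/T)\,\Ad_{\Omega(0)}\K(F(\theta))\big|_{s=\chi(t/T)} .
\end{equation}
By \eqref{eq:Fsmall} and Lemma~\ref{lem:conj}, $\norm{E'}_{\kappa-C\delta}\leq C\lambda^{-R}$.

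\paragraph{Derivative bounds.}
Consider a strip $lM\leq t\leq(l+1)M$. Pass to the interaction picture in each pulse and move all Pauli strings to the left. This gives $\Xi=gV$, where $g$ is a value of $g_{P_l}$ times a Pauli string and does not depend on $H$. The unitary $V$ is a product of at most $3L+2$ propagators. Each is generated by a Pauli conjugate of $\pm B$ or $\pm\chi(t/T)B$, for a duration of at most $3M$.

Rescale each time interval to $[0,1]$. The durations and the arguments of $B$ are then locally affine functions of the point of $\T^2$, with slopes $O(T|m|)$. By \eqref{eq:B}, derivatives of order $|\beta|\geq1$ of the rescaled coefficients are at most $C\nu_Q\lambda^{12}\lambda^{(a+66)|\beta|}$. At scale $\lambda^{3a}$ they contribute less than $\lambda^{-2}\nu_Q$. The undifferentiated terms are bounded by \eqref{eq:intB}. Hence $V$ is $(CL\lambda^{-2}\nu)$-generated at scale $\lambda^{3a}$, and this majorant has norm at most $1/\lambda$.

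By \eqref{eq:convert}, $V$ is $(2/\lambda)$-small. By \eqref{eq:adm}, \eqref{eq:sparse} and Lemma~\ref{lem:conj}, for constant fields $\xi$ we have
\[
\norm{\Xi^\dagger W^\dagger\xi W\Xi}_{\kappa-C\delta,\lambda^{3a}}\leq\lambda^{1/4+o(1)},
\]
which implies the second condition of \eqref{eq:adm} at scale $\lambda'=\lambda^{6a}$. The same description applies to $F_{\chi(t/T)}$, so Duhamel's formula \eqref{eq:duhamel} and \eqref{eq:Enew} give $\norm{E'}_{\kappa-C\delta,\lambda^{3a}}\leq1$.

It remains to combine the two bounds on $E'$. After rescaling, the Landau--Kolmogorov inequality states that every $\psi\in C^R(\T^2)$ satisfies
\[
\sup|\psi|_{\lambda'}\leq C\Big(\sup|\psi|+\lambda'^{-R}\max_{|\beta|=R}\sup|\partial^\beta\psi|\Big).
\]
Applying it to each coefficient of $E'$ yields
\[
\norm{E'}_{\kappa-C\delta,\lambda'}\leq C\big(\lambda^{-R}+\lambda^{-3aR}\big)\leq\lambda'^{-a-2},
\]
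because $R=7a^2>6a(a+2)$. This is the first condition of \eqref{eq:adm}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\lambda_0$ so large that the preceding estimates hold, $\sum_\ell1/\lambda_\ell\leq\gamma/16$, and the total loss $\sum_\ell C(\log\lambda_\ell)^{-1/2}$ in $\kappa$ is at most $1/2$. A vertex lies in at most $(e\Delta)^h$ connected sets of size $h$, so at most $(4e\Delta)^h$ strings $Q\ni j$ have $|Q|=h$. Consequently $\norm H_{1,\lambda_0}\to0$ as $\eta\to0$, uniformly over the graphs. For small $\eta$, the pair $(0,I)$ is therefore $(\lambda_0,1)$-admissible.

Iterating Proposition~\ref{prop:step} gives pairs $(b_\ell,W_\ell)$. The fields $b_\ell$ converge in $C^r$ to a field $b$ whose coefficients have norm at most one. Moreover, $W_\ell=u_\ell V_\ell$, where $u_\ell$ is a product of single-qubit unitaries independent of $H$, and $V_\ell$ is $(\gamma/8)$-small.

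Fix the graph, $t$ and $\theta$. Both the residual and $b-b_\ell$ tend to zero, so
\[
W_\ell(\theta+\omega t)^\dagger\,U_H(t,\theta)\,W_\ell(\theta)\longrightarrow I .
\]
The graph is finite, so this unitary is $(\gamma/4)$-small for large $\ell$. Then $U_H(t,\theta)$ equals $u_\ell(\theta+\omega t)u_\ell(\theta)^\dagger$ times a $(\gamma/2)$-small unitary. The same holds for $H=0$, with the same $u_\ell$. Hence $U_0^\dagger U_H$ is $\gamma$-small. \qed

\section{Consequences and the number of frequencies}

\begin{corollary}\label{cor:phys}
In the setting of Theorem~\ref{thm:main}, the following hold for $U=U_H(t,\theta)$ at every time $t$.
\begin{enumerate}
\item If the initial state is a pure product state, each qubit has fidelity at least $1-\gamma$ with its pure noninteracting state.
\item If $O_j,O_{j'}$ have norm at most one and act on distinct qubits $j,j'$, then
\[
\norm{[U^\dagger O_jU,O_{j'}]}\leq8\gamma\,e^{-\dist(j,j')/2}.
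\]
\item For a pure initial state, the entanglement entropy of any region $A$ differs from its initial value by at most $C\gamma|\partial A|$. Here $\partial A$ is the set of vertices of $A$ with a neighbor outside $A$, and $C$ is universal.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $U_0$ is a tensor product, it suffices to treat a $\gamma$-small unitary $V$. Put $w_S=\int\norm{K_S}\,ds$. A single-qubit $O$ of norm one satisfies $\|V^\dagger OV-O\|\leq2\gamma$, which gives the first claim.

The Lieb--Robinson iteration~\cite{NSY} bounds the commutator by $2\sum_{h\geq1}2^h\sum w_{S_1}\cdots w_{S_h}$, where the inner sum is over chains of overlapping sets from $j$ to $j'$. Such a chain has $\sum_l|S_l|\geq\dist(j,j')$. Using $|S|\leq e^{|S|/2}$, the inner sum is at most $\gamma^he^{-\dist(j,j')/2}$. This gives the second claim.

By the small incremental entangling theorem~\cite{VMV}, a term $K_S$ that crosses the cut changes the entropy at rate at most $C|S|\norm{K_S}$. Other terms do not change it. Every crossing set meets $\partial A$, which gives the third claim.
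\end{proof}

With a single frequency, the eigenphase response that is measured in \cite{ST} becomes an obstruction.

\begin{proposition}[One frequency is not enough]\label{prop:one}
Let $b(t)$ be a continuous field of period one. For all $R$ and $\eta>0$, there is a smooth single-qubit perturbation $H(t)$ of period one, with coefficients of $C^R$ norm at most $\eta$, such that $U_0(N)^\dagger U_H(N)$ is not $\frac14$-small for some integer $N$.
\end{proposition}
\begin{proof}
Restrict to one qubit. Let $O\neq0$ be traceless, Hermitian, and commuting with $U_0(1)$. Approximate the periodic function $U_0(t)OU_0(t)^\dagger$ by a smooth periodic field $h(t)$, so that $\int_0^1\operatorname{Tr}(OU_0^\dagger hU_0)\,dt>0$. Let $\varphi_s\in[0,\pi]$ be the angle by which $U_{sh}(1)$ rotates the Bloch sphere. First-order perturbation theory gives $\varphi_s\neq\varphi_0$ for small $s\neq0$.

The $N$-th powers of the two rotations have traces $1+2\cos N\varphi_s$ and $1+2\cos N\varphi_0$. The mean square of their difference over $N$ is at least $4$. If $U_0(N)^\dagger U_{sh}(N)$ were always $\frac14$-small, the difference would never exceed $3/2$.
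\end{proof}

\section{Discussion and future work}

We have shown that the finite lifetime in eigenphase engineering and in prethermalization theory is not a limit on single-qubit control itself. Below a threshold that is independent of the system size, an engineered two-frequency field prevents heating forever on any graph of bounded degree.

The construction has real limitations. The threshold is far too small for experiments, and we have not bounded the classical cost of computing the fields. The fields vary from site to site, and the frequency ratio, although Diophantine, is atypical. Errors in the drive are tolerated only if they are small in $C^R$, while the drive itself is only guaranteed to be $C^r$. A uniform miscalibration of its amplitude is therefore not covered.

It remains open whether the drive can be infinitely differentiable or analytic, and whether a typical frequency ratio suffices. Our proof gives a number of derivatives that grows only as the interaction weakens, so either extension seems to need a new idea. It would also be interesting to know whether smooth drives can handle the power-law interactions allowed by Theorem~\ref{thm:pauli}, and whether a spatially periodic drive can avoid heating.

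\appendix

\section{Proof of Lemma~\ref{lem:conj}}\label{app:conj}

The main point is to sum over time orderings before taking the $p$-th power. The remaining count is a standard polymer estimate, as in \cite{KP}.

Expand $\Ad_UQ_0-Q_0$ in its Dyson series, and expand each $K(t)$ in Pauli strings. A nested commutator $[Q_h,\ldots,[Q_1,Q_0]]$ is either zero or, up to a phase, $2^h$ times the product $Q'$ of its entries. It vanishes unless $Q_0,\ldots,Q_h$ are connected through overlaps of their supports. Suppose each $Q$ occurs $n_Q$ times among $Q_1,\ldots,Q_h$. Summed over all orderings, the absolute values of the time-ordered integrals are at most $\prod_Q\mu_Q^{n_Q}/n_Q!$. We may therefore take
\[
\Gamma_\mu(Q',Q_0):=\sum_{(n_Q)}\prod_Q(2\mu_Q)^{n_Q},
\]
where the sum is over nonempty multisets that are connected to $Q_0$ and give the product $Q'$. Only the triangle inequality and submultiplicativity were used, so the same bound holds with $|\cdot|_\lambda$.

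Let $\mathcal F$ be the set underlying the multiset. The support of $Q'$ is covered by $Q_0$ and $\mathcal F$, and $|Q'|\leq|Q_0|+\sum_{Q\in\mathcal F}|Q|$. Also $\sum_{h\geq1}(2\mu_Q)^{ph}\leq4\mu_Q^p$. Subadditivity of the $p$-th power gives
\begin{equation}\label{eq:clusters}
\sum_{Q'\ni j}(\Gamma_\mu\nu)_{Q'}^p\,e^{(\kappa-\delta)|Q'|}\leq\sum_{Q_0,\mathcal F}\nu_{Q_0}^p\,e^{(\kappa-\delta)|Q_0|}\prod_{Q\in\mathcal F}4\mu_Q^p\,e^{(\kappa-\delta)|Q|},
\end{equation}
where $\mathcal F$ is nonempty and $\{Q_0\}\cup\mathcal F$ is connected and covers $j$.

Put $x=4\norm\mu_\kappa^p\leq\delta/2$ and $w_Q=4\mu_Q^pe^{(\kappa-\delta/2)|Q|}$. We claim that, for every vertex $j$,
\begin{equation}\label{eq:polymer}
\sum_{\mathcal F\text{ connected, covering }j}\ \prod_{Q\in\mathcal F}w_Q\leq x .
\end{equation}
We use induction on the largest allowed number of members. Remove one member $Q\ni j$. The remaining components have disjoint supports, and each covers a site of $Q$. The sum is therefore at most $\sum_{Q\ni j}w_Q(1+x)^{|Q|}\leq x$.

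First consider the terms of \eqref{eq:clusters} with $Q_0\ni j$. The components of $\mathcal F$ attach to distinct sites of $Q_0$. By \eqref{eq:polymer}, the sum over $\mathcal F$ is at most $(1+x)^{|Q_0|}-1\leq(x/\delta)e^{\delta|Q_0|}$. These terms contribute at most $(x/\delta)\norm\nu_\kappa^p$.

In the remaining terms, some component $\mathcal F_1$ of $\mathcal F$ covers $j$. Put $h=\sum_{Q\in\mathcal F_1}|Q|$. The string $Q_0$ contains one of the at most $h$ sites covered by $\mathcal F_1$. The sum over $Q_0$ and the other components is thus at most $h\norm\nu_\kappa^p\leq(2/\delta)e^{\delta h/2}\norm\nu_\kappa^p$. Applying \eqref{eq:polymer} to $\mathcal F_1$ bounds these terms by $(2x/\delta)\norm\nu_\kappa^p$. The two contributions add up to \eqref{eq:conj}. \qed

\end{document}
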